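# One Head Is Enough: A Short Proof That a Transformer Block Computes Every Local Boolean Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a standard transformer block, with softmax attention and LayerNorm left in place, compute a cellular automaton rule exactly? Gray (2026) proved that it can for every Boolean rule of radius 1. His proof copies each neighbour approximately with its own attention head, and then controls the copying errors through the rest of the block. We give a proof in which nothing is approximated. A single head, aimed a quarter of a cell off centre, turns the row into one number, and this number sorts the neighbourhoods lexicographically. LayerNorm preserves the order, and one ReLU per neighbourhood sets the sign of the output. The argument takes about a page. It lowers the requirements from two heads and dimension 12 to one head and dimension 4 at the same feedforward width, and it works for every radius. We also derive Gray's two kernel lower bounds for held-out parity from one eigenvector equation.

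## 1 Introduction

Attention averages, whereas Boolean rules such as XOR are as far from smooth as possible. It is therefore natural to ask whether an ordinary transformer block can compute such rules without error. Gray (2026) studied this question as part of an argument that transformers can do more than interpolate. The constructive result behind his main claim is the following.

> **Gray's theorem** (Theorem 14 of Gray, 2026). Let $W\ge3$, and take a post-LN encoder block with model dimension at least 12, at least 2 heads and feedforward width at least 8. For each $f:\{0,1\}^3\to\{0,1\}$, the parameters can be chosen so that, on every cyclic row $x\in\{0,1\}^W$ and at every position $i$, the output logit is positive exactly when $f(x_{i-1},x_i,x_{i+1})=1$.

The work in the original proof comes from softmax leakage. A head that is meant to copy one neighbour also picks up a little of every other cell. This perturbs the copied bit, then the LayerNorm scale, and then the inputs of the pattern detectors. Four lemmas and a compactness argument keep these effects under control.

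Our proof does not copy any bit. Read the row outwards from position $i$, in the order
$$x_i,\ x_{i+1},\ x_{i-1},\ x_{i+2},\ x_{i-2},\ \dots$$
One head can give each of these cells more weight than all later cells together. Its output then behaves like a binary expansion whose leading digits are the neighbourhood. Distant cells are the trailing digits, and cannot change the order of two different neighbourhoods. The eight neighbourhoods thus occupy eight disjoint intervals of a line, and it remains only to give each interval a sign.

**Why one number.** With a single number to follow, the only property we need is order. The first LayerNorm becomes an increasing function of one variable, and the feedforward network (FFN) solves a triangular system of inequalities. Appendix A.1 contains the complete argument, which uses no outside result.

## 2 Related Work

**One head per neighbour.** The closest work is Gray (2026), whose circular position code we keep. Giving each offset its own head is also how Cordonnier et al. (2020) express convolutions, and how Svete and Cotterell (2024, Theorem 3.1) express $n$-gram models. The fact that a shift acts linearly on sinusoidal codes goes back to Vaswani et al. (2017), and Kazemian et al. (2026) use it to select offsets in multidimensional cellular automata. We shift by a fraction of a cell, so that the head ranks all offsets.

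**Packing a context into a number.** This idea is not ours. Svete and Cotterell (2024, Theorem 3.3) store a history as digits using one head, with hard attention, a non-additive encoding of symbol and position, and a multilayer decoder. Kajitsuka and Sato (2024) show that one softmax head can give different contexts different identifiers, which an FFN growing with the data then memorises. Geometrically decaying attention also arises from the relative biases of Press et al. (2022). What we add is the quarter-cell shift, which gives an *ordered* encoding inside the standard block. Because of the order, eight hidden units handle all $2^W$ contexts.

**Simplified blocks.** Kruglyak (2026) detects a fixed motif in a cyclic binary text with one head. That model has neither softmax nor normalisation, the two components that cause the difficulty here.

**Standard devices.** Working with zero-sum vectors reduces LayerNorm to a rescaling. Chiang and Cholak (2022) and Gray (2026) do this with paired coordinates, and Yang et al. (2025) survey such constructions. Our Lemma 2 is the triangular ReLU argument of Zhang et al. (2017, Theorem 1), applied to groups of points.

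**Kernels on parity.** Gray proves his Gaussian-process bound with the leave-one-out identity. Daga and Ramu (2027) use that identity to obtain an exact formula for any target on a single Fourier level. In Appendix A.3 we claim only a direct derivation that avoids the identity.

## 3 Setup

### 3.1 Local rules

A row is a vector $x\in\{0,1\}^W$ with indices taken modulo $W$. A rule of radius $r$ is a function $f:\{0,1\}^{2r+1}\to\{0,1\}$. At position $i$ it is applied to the neighbourhood $(x_{i-r},\dots,x_{i+r})$.

### 3.2 Architecture

The block has model dimension $d$, an affine input map $E$, and learned absolute position embeddings $P_j\in\mathbb R^d$. It computes
$$
\begin{aligned}
h_i&=E(x_i)+P_i,\\
h_i'&=h_i+\sum_{\text{heads}}\ \sum_j \operatorname{softmax}_j\big(\langle Qh_i,Kh_j\rangle\big)\,OVh_j,\\
h_i''&=\operatorname{LN}(h_i'),\\
\ell_i(x)&=\operatorname{readout}\big(\operatorname{LN}(h_i''+\operatorname{FFN}(h_i''))\big).
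\end{aligned}
$$
Each head has its own matrices $Q,K,V,O$, and the usual scaling of the scores is absorbed into $Q$. With $H$ heads, the standard head dimension is $d/H$. The FFN has one hidden ReLU layer with biases, and the readout is affine.

We always give LayerNorm unit gain and zero bias. If $\varepsilon\ge0$ is its stabiliser, then
$$\operatorname{LN}(v)=\frac{v}{\sqrt{\|v\|^2/d+\varepsilon}}\qquad\text{for every nonzero $v$ whose entries sum to }0. \tag{1}$$
Any parameter that we do not mention is set to zero. This takes care of surplus heads, dimensions and hidden units.

## 4 Results

### 4.1 One head computes every local rule

**Result 1: exact local rules.** For $W\ge 2r+1$, a block with model dimension 4, one head and FFN width $2^{2r+1}$ computes any rule of radius $r$ (Theorem 3). The case $r=1$ gives Gray's theorem. Table 1 compares the two proofs.

*Table 1: The two proofs at radius 1.*

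| | Gray (2026) | This paper |
|---|---|---|
| Attention | two approximate copies and an error bound | one increasing function of the row |
| First LayerNorm | compactness and uniform convergence bound a ratio of magnitudes | an increasing function of one variable |
| FFN | three-input detectors with a threshold fitted to those bounds | one-input ramps chosen from left to right |
| Heads | 2 | 1 |
| Model dimension | 12 | 4 |
| FFN width | 8 | 8 |

Both proofs use two-dimensional queries and keys. Read literally, Gray's hypotheses also allow $H=d$, so that every head is one-dimensional. His construction does not treat this degenerate case, and we settle it separately in Appendix A.2.

### 4.2 One equation gives both kernel bounds

**Result 2: kernel lower bounds.** Suppose one entry of the parity table is withheld. For every nondegenerate completely monotone kernel, both the kernel vote and kernel ridge regression give that entry the wrong sign (Theorem 7). This contains Gray's Theorems 2 and 4. His bounds for nearest neighbours and decision trees are already direct counts, and we leave them as they are.

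## 5 Discussion

### 5.1 The mechanism: sorting the neighbourhoods

The smallest case shows the whole construction. Take $W=3$, and call the left, centre and right bits $L,C,R$. At a suitable scale, the head puts weights $4/7$, $2/7$ and $1/7$ on $C$, $R$ and $L$. After the residual connection adds $C$, the token holds $(11C+2R+L)/7$, which increases with the binary numeral $CRL$. On a wider row, each of the eight values spreads into a cluster, and the clusters stay in the same order.

The head depends on neither the rule nor its radius. In particular, one block of the size used in Gray's experiments (dimension 64, four heads, FFN width 128) can represent every rule of radius at most 3. This includes his radius-2 Rules D and G, which lie outside his theorem.

### 5.2 Limitations

1. **Representation only.** Like Gray's theorem, our result says that suitable parameters exist. It does not say that training finds them.
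2. **Fixed width.** As in the original, the parameters depend on $W$.
3. **Small gaps at large radius.** Our lower bound on the gaps between clusters is independent of $W$, but decreases quickly with $r$ (Remark 5).
4. **A single block.** We do not revisit Gray's optional extension to stacks of blocks.

## 6 Conclusion

To compute a local Boolean rule, a transformer block only needs to keep different neighbourhoods in order along a line. One off-centre softmax head does this, and LayerNorm respects the order. This removes the error analysis from the proof of Gray's theorem and gives a smaller circuit.

## Appendix A: Proofs of the Theorems

### A.1 A one-head block computes any local Boolean rule

**Input code.** For $d\ge4$, the vectors in $\mathbb R^d$ whose entries sum to zero form a space of dimension at least 3. Choose orthonormal $e_1,e_2,e_3$ in this space, and write $(a,b,c)$ for $ae_1+be_2+ce_3$. Every token below has this form, so (1) applies to it. With $\theta_j=2\pi j/W$, take $E(x_j)=(0,0,x_j)$ and $P_j=(\cos\theta_j,\sin\theta_j,0)$. Thus
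$$h_j=(\cos\theta_j,\ \sin\theta_j,\ x_j).$$

Let $k_1,\dots,k_W$ be the first $W$ terms of $0,1,-1,2,-2,\dots$. They form a set of $W$ consecutive integers, so they list each offset modulo $W$ once. The *outward word* at position $i$ is
$$\omega(x,i)=(x_{i+k_1},\dots,x_{i+k_W})\in\{0,1\}^W.$$
Its first $2r+1$ letters are the radius-$r$ neighbourhood of $i$, in a fixed order. We order words lexicographically.

**Lemma 1 (One head sorts the outward words).** *There are a head of dimension 2 and a strictly increasing function $t:\{0,1\}^W\to\mathbb R$ such that, for all $x$ and $i$,*
$$h_i'=\big(\cos\theta_i,\ \sin\theta_i,\ t(\omega(x,i))\big).$$

*Proof.* Put $\delta=\pi/(2W)$, a quarter of the angle between adjacent cells. Let the key at $j$ be $(\cos\theta_j,\sin\theta_j)$. Let the query at $i$ be $(\cos\theta_i,\sin\theta_i)$ rotated by $\delta$ and multiplied by $\alpha>0$. Both are linear functions of the token. Since $|4k_m-1|=2m-1$, position $i$ gives position $i+k_m$ the score
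$$\alpha\cos(4k_m\delta-\delta)=\alpha\cos\big((2m-1)\delta\big),\qquad m=1,\dots,W.$$
These scores do not depend on $i$. They strictly decrease in $m$, because all the angles lie in $(0,\pi)$. Fix $\alpha$ so that consecutive scores differ by at least $\ln2$. The softmax weights then satisfy $a_m\ge2a_{m+1}$, and hence $a_m>\sum_{l>m}a_l$.

Let $OVh_j=(0,0,x_j)$. Together with the residual connection, this gives the stated form of $h_i'$ with
$$t(\omega)=\omega_1+\sum_{m=1}^W a_m\omega_m.$$
If $\omega>\omega'$ and the two words first differ at letter $m$, then $t(\omega)-t(\omega')\ge a_m-\sum_{l>m}a_l>0$. ∎

**Lemma 2 (One ReLU per group sets all the signs).** *Let $Z_1,\dots,Z_N$ be nonempty finite subsets of $\mathbb R$, each lying strictly to the left of the next. Prescribe a sign, positive or negative, for each set. Then some function*
$$g(z)=z+\sum_{s=1}^N\beta_s\operatorname{ReLU}(z-c_s)$$
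*has the prescribed sign throughout every $Z_s$.*

*Proof.* Take $c_1<\min Z_1$, and $c_s=\max Z_{s-1}$ for $s>1$. The $s$-th ReLU is positive on $Z_s$ and zero on all earlier sets. Choose $\beta_1,\beta_2,\dots$ in turn, giving $\beta_s$ the sign prescribed for $Z_s$ and making its term outweigh all preceding terms on that finite set. The later terms vanish there. ∎

**Theorem 3 (One head computes any rule of any radius).** *Let $r\ge1$ and $W\ge2r+1$. Suppose the block has model dimension at least 4, a head of dimension at least 2, and FFN width at least $N=2^{2r+1}$. For each rule $f$ of radius $r$, there are parameters such that, for all $x\in\{0,1\}^W$ and all $i$,*
$$\ell_i(x)>0\ \text{ if } f(x_{i-r},\dots,x_{i+r})=1,\qquad \ell_i(x)<0\ \text{ otherwise.}$$

*Proof.* Use the head of Lemma 1, and write $t=t(\omega(x,i))$. Then $\|h_i'\|^2=1+t^2$, so by (1) the $e_3$-coordinate of $h_i''$ is
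$$z=\frac{t}{\sqrt{(1+t^2)/d+\varepsilon}}.$$
This is a strictly increasing function of $t$, the same at every position. Hence $z$ is a strictly increasing function of the outward word. Words that share their first $2r+1$ letters are consecutive in lexicographic order. The possible values of $z$ therefore form $N$ finite sets, one for each neighbourhood, each strictly to the left of the next.

Apply Lemma 2, prescribing a positive sign where $f=1$ and a negative sign where $f=0$. Set
$$\operatorname{FFN}(v)=\sum_{s=1}^N\beta_s\operatorname{ReLU}\big(\langle v,e_3\rangle-c_s\big)\,e_3.$$
After the residual connection, the $e_3$-coordinate is $g(z)$. By (1), the last LayerNorm multiplies it by a positive number. Take this coordinate as the readout. ∎

**Corollary 4 (Radius 1).** *Gray's theorem holds as stated in Section 1.*

*Proof.* If the heads have dimension at least 2, as they do in Gray's construction, take $r=1$ in Theorem 3. Otherwise $H=d\ge12$, and Proposition 6 below applies. ∎

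**Remark 5 (An explicit scale).** One may take $\alpha=W^2/4$ in Lemma 1. For $1\le m<W$, the difference between scores $m$ and $m+1$ is then
$$\frac{W^2}{2}\,\sin\frac{m\pi}{W}\,\sin\frac{\pi}{2W}\ \in\ \Big[1,\ \frac{m\pi^2}{4}\Big].$$
The lower bound gives $a_1\ge1-1/e$ and $\sum_{l>m}a_l\le a_m/(e-1)$. The upper bound gives $a_m\ge a_1e^{-\pi^2m(m-1)/8}$. So, with $n=2r+1$, values of $t$ belonging to different neighbourhoods differ by at least $(1-2/e)\,e^{-\pi^2n(n-1)/8}$, whatever the width $W$.

### A.2 The degenerate case of one-dimensional heads

This subsection concerns only the case $H=d$, which the original proof leaves aside. Theorem 3 does not depend on it.

**Proposition 6 (Scalar heads also suffice).** *Let $W\ge3$. At radius 1, the conclusion of Theorem 3 also holds for a block with $d\ge11$, at least four heads of dimension 1, and FFN width at least 8.*

*Proof.* Number the positions $1,\dots,W$. Put $s_j=2x_j-1$ and $A_m=(s_1+\dots+s_m)/m$, and set $A_0=A_1$. For $1\le m\le W$,
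$$A_m-\Big(1-\frac1W\Big)A_{m-1}=\frac{s_m-(1-m/W)A_{m-1}}{m}. \tag{2}$$
Since $|A_{m-1}|\le1$, this number is nonzero and has the sign of $s_m$.

Given any function $m(i)\in\{1,\dots,W\}$, consider a head with query $M^{-2m(i)-1}$, key $-M^{2j}$ and value $s_j$. As $M\to\infty$, its scores tend to $0$ for $j\le m(i)$ and to $-\infty$ for $j>m(i)$. Its output therefore tends to $A_{m(i)}$.

Use ten orthonormal zero-sum directions as coordinates. Seven of them store $x_j$, $1-x_j$, the key and four queries, and three start at zero. Combine four heads in pairs as in (2), with $m$ equal to the cyclic predecessor of $i$ for one pair and its cyclic successor for the other. Write the two results $a,b$ into empty coordinates. Then $|a|,|b|\le2$. There are finitely many pairs $(x,i)$, so for a large fixed $M$ the numbers $a,b$ are always nonzero, with signs $s_{i-1},s_{i+1}$.

Let the FFN write into the last empty coordinate the function
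$$\sum_{L,C,R\in\{0,1\}}\big(2f(L,C,R)-1\big)\operatorname{ReLU}\big((2L-1)a+(2R-1)b-4|x_i-C|\big).$$
Here $|x_i-C|$ stands for the stored coordinate $x_i$ or $1-x_i$, so no biases are needed. The four units with $C\ne x_i$ vanish. The unit of the true neighbourhood equals $|a|+|b|$, and the other three sum to $\big||a|-|b|\big|$, which is smaller. The sum thus has the required sign. Since this FFN is positively homogeneous, (1) shows that the two LayerNorms only multiply the sum by positive numbers. Take its coordinate as the readout. ∎

### A.3 Kernel predictors fail on held-out parity

Let $n\ge1$, and let $y(x)=(-1)^{x_1+\dots+x_n}$ on $\{0,1\}^n$. Fix a held-out point $p$, and put $T=\{0,1\}^n\setminus\{p\}$. Let $\mu$ be a finite nonnegative measure on $[0,1]$ with $\mu((0,1])>0$, and define the kernel matrix
$$G(x,q)=\int\rho^{\,d_H(x,q)}\,d\mu(\rho),$$
where $d_H$ is Hamming distance and $0^0=1$. A unit mass at $\rho=e^{-\gamma}$ gives the Gaussian (RBF) kernel. Write $G_T$ and $y_T$ for the restrictions to $T$, and put $k=(G(p,q))_{q\in T}$.

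**Theorem 7 (The vote and the regression both have the wrong sign).** *The kernel vote $k^\top y_T$ has sign $-y(p)$. For every $\sigma^2>0$, so does the Gaussian-process or kernel ridge prediction $k^\top(G_T+\sigma^2I)^{-1}y_T$.*

*Proof.* As Gray observes, the matrix $(\rho^{d_H(x,q)})$ is the $n$-th Kronecker power of $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$. Its least eigenvalue is therefore $(1-\rho)^n$, with eigenvector $y$. Integrating gives
$$Gy=\lambda y,\qquad G\succeq\lambda I,\qquad 0\le\lambda=\int(1-\rho)^n\,d\mu<G(p,p).$$

Row $p$ of $Gy=\lambda y$ says that $y(p)\,k^\top y_T=\lambda-G(p,p)<0$. This is the first claim.

The other rows say that $y(p)\,k=-By_T$, where $B=G_T-\lambda I\succeq0$. Hence
$$y(p)\,k^\top(G_T+\sigma^2I)^{-1}y_T=-\,y_T^\top B\big(B+(\lambda+\sigma^2)I\big)^{-1}y_T.$$
Diagonalising $B$ shows that the right side is negative unless $By_T=0$. That would force $k=0$, whereas every entry of $k$ is positive. ∎
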